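# A Moment Approach to Range-Only SLAM without Data Association

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for planar simultaneous localization and mapping (SLAM) from ranges that carry no landmark identities. At each of $T$ unknown positions, the robot receives an unordered list of ranges to $N$ landmarks, with missed detections, false alarms, and additive noise of any fixed size. There is no odometry and no anchor. We assume that $N$ and the sensor model are known, that the low-order moments of the map satisfy a generic asymmetry condition with a fixed margin, and that the path evenly covers a bounded workspace.

Under these assumptions, the algorithm runs in polynomial time and estimates the map with Wasserstein error $O((NT)^{-1/8})$ for $N\log N\le T\le N^3$. If the landmark separation is of order $N^{-1/2}$, then $O(N^3\log N)$ scans suffice to locate every landmark. For Gaussian noise, both bounds are optimal up to constants, even among estimators that are told the path. When the path is unknown, no polynomial number of scans improves the worst-case error beyond $N^{-1/2-o(1)}$.

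## 1 Introduction

A range-only SLAM system must infer a map and a robot path from robot-to-landmark distances. Boots and Gordon [1] showed how to do so without an initial guess or a local search. They factor the matrix of squared ranges, which has rank at most four, and then convert the factors to Euclidean coordinates by a *metric upgrade*. Building this matrix requires knowing which landmark produced each reading.

Radio beacons supply that information, but passive reflectors do not. The robot then faces the *data association* problem. With $N$ landmarks in a bounded region, consecutive ranges differ by $O(1/N)$ on average, so noise of constant size swamps the gaps between them. It is not evident that polynomially many such scans determine the individual landmarks, even with unlimited computation.

We show that they do, for a calibrated sensor, a suitably asymmetric map, and a path that covers the workspace. For Gaussian noise we also determine the order of the number of scans required. We know of no earlier polynomial guarantee for this problem.

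Our method never assigns a reading to a landmark. First, the power sums of a noiseless scan lie on an algebraic surface, whose equation stably determines Euclidean coordinates for the robot. This is a metric upgrade that needs no labels. Second, a product over the readings of one scan removes the effects of noise, missed detections and clutter, up to frequencies of order $\sqrt N$. Third, the mean range, as a function of position, has a cone at every landmark. We estimate this function accurately enough to find the cones.

Section 2 reviews related work. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bounds. Proofs are in the Appendix.

## 2 Background

We draw on three lines of work.

### 2.1 Likelihood-based SLAM with Unknown Association

Standard methods search over associations [2], average over them in a random finite set filter [3, 4], or alternate clustering with optimization [5]. These methods come without polynomial bounds for recovering the map. Certifiable relaxations exist for range-aided SLAM, but take the associations as input [6]. We adopt the sensor model of [3, 4], and the probability generating functional used in that literature suggests our debiasing formula.

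### 2.2 Unlabeled Distances and Moment Methods

Exact unlabeled distances determine generic configurations in considerable generality [7, 8]. Edidin and Suresh [9] describe the noisy problem as largely unresolved. Their data are a single list of interpoint distances, whereas ours are grouped into scans.

The closest extension of the factorization view is unlabeled PCA. Yao, Peng and Tsakiris [10] use power sums to prove that a generic low-rank matrix is determined, up to row order, by its shuffled columns. Their algorithm requires a permutation shared by many columns, and they leave open a noise-robust, scalable solver for the general equations. Moments are also used in tomography with unknown views [11] and in correspondence-free pose estimation against a *known* model [12].

### 2.3 Errors in Variables and Distance Potentials

Debiased moments have been used to fit algebraic surfaces [13]. Delaigle, Fan and Carroll [14] perform local polynomial regression with noisy covariates by estimating the normal equations without bias. We follow their idea, although our covariate errors depend on the unknown position and are correlated with the response errors. The recovery of a measure from its mean-distance function by a fractional Laplacian is known potential theory; see [15, 16] for statistical versions.

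## 3 Surface Discovery and Anonymous SLAM

We identify the plane with $\mathbb C$. We write $D_r$ for the closed disc of radius $r$ about $0$, $W_1$ for the 1-Wasserstein distance, and $\langle y\rangle=1+|y|$.

### 3.1 Scans as Points on a Surface

The map is $\mu=N^{-1}\sum_n\delta_{m_n}$. The positions $x_1,\dots,x_T$ are deterministic and unknown. The scan $Z_t$ is a multiset of real numbers. Each landmark contributes to it, with probability $p>0$, the reading
$$|x_t-m_n|+\eta_{t,n}.$$
The scan also contains the points of a Poisson process with intensity $N\Lambda$. All these random elements are independent.

We know $N$, $p$, the common law of the $\eta_{t,n}$, and the finite measure $\Lambda$. The last two have finite moments of all orders. Taking $p=1$ and $\Lambda=0$ gives the measurement model of [1] with the labels erased.

Put the centroid of the map at $0$, and define
$$M_{ij}=\int m^i\bar m^j\,d\mu,\qquad A=M_{20},\qquad B=M_{21},\qquad \chi=\operatorname{Im}(A\bar B^2).$$
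Rotations preserve $\chi$ and reflections change its sign. If $\chi\ne0$, there is a unique Euclidean frame with $B>0$ and $\operatorname{Im}A>0$. We always use this frame.

Fix $K\ge3$. The *mean range* $U$ and the *signature* $u=(u_1,\dots,u_K)$ are
$$U(x)=U_\mu(x)=\int|x-m|\,d\mu(m),\qquad u_k(x)=\int|x-m|^{2k}\,d\mu(m).$$
Neither depends on labels. The polynomial map $u$ parametrizes a surface in $\mathbb R^K$. Our assumptions are:

- **(A1) Asymmetry.** The landmarks lie in $D_1$, and $\chi\ge\gamma>0$.
- **(A2) Localizability.** $|u(x)-u(x')|\ge\gamma|x-x'|$ on $D_3$.
- **(A3) Coverage.** The positions lie in $D_3$. Every disc of radius $r\in[T^{-1/3},1]$ contains at most $\kappa r^2T$ of them, and at least $r^2T/\kappa$ if it is contained in $D_3$.

Constants $c,C>0$ may depend on $K,\gamma,\kappa$ and the sensor model, all of which the algorithm may use. They do not depend on $N$ or $T$.

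Assumption (A2) says that $K$ noiseless power sums would localize a robot that had the map. A lawn-mower sweep through a square grid satisfies (A3). Assumptions (A1) and (A2) exclude maps that are symmetric at large scale, such as a uniformly filled square. They do hold for generic shapes.

**Proposition 1.** *Let $K\ge5$. Consider the moment vectors $(M_{ij})_{i,j\le K}$ of centered bounded densities with compact support in the open unit disc. They form a convex set with nonempty interior. Outside a null subset, (A1) and (A2) hold for some $\gamma>0$, and they persist with $\gamma/2$ under small changes of the moments.*

In particular, $N$ independent landmarks drawn from such a density satisfy both assumptions with probability tending to one, with $\gamma$ independent of $N$.

### 3.2 Removing Noise, Missed Detections and Clutter

Let $h(r)=(r,r^2,r^4,\dots,r^{2K})$ and $s(x)=(U(x),u(x))$. The operator $f\mapsto\mathbb Ef(\cdot+\eta)$ is unitriangular on polynomials, so it has an inverse $\mathcal D$. With $L=4K+24$ and $\xi=(\xi_0,\dots,\xi_K)\in\mathbb C^{K+1}$, set
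$$g_\xi=\frac1p\,\mathcal D\sum_{j=1}^{L}\frac{(i\xi\cdot h/N)^j}{j!},\qquad G_t(\xi)=e^{-N\int g_\xi\,d\Lambda}\prod_{y\in Z_t}\bigl(1+g_\xi(y)\bigr).\tag{1}$$
This is a nearly unbiased estimate of $e^{i\xi\cdot s(x_t)}$ from a single scan.

**Lemma 2.** *Let the landmarks lie in $D_1$ and let $x_t\in D_3$. Suppose $N^{-2/3}\le w\le1$ and $\max_j|\xi_j|\le2/w$. Then, for a constant $C_0$, the variable $R_t(\xi)=e^{-i\xi\cdot s(x_t)}G_t(\xi)$ satisfies*
$$|\mathbb ER_t-1|\le CN^{-3},\qquad \operatorname{Var}R_t\le CV,\qquad V:=\frac{e^{C_0/(Nw^2)}}{Nw^2}.$$
*For each monomial $f$ of degree at most $L$, the statistic $f(-i\partial_\xi)G_t(0)$ is unbiased for $f(s(x_t))$ and has variance at most $C/N$.*

### 3.3 A Metric Upgrade without Labels

Lemma 2 estimates the moments of the points $u(x_t)$. These moments determine both the surface and its Euclidean parametrization.

**Lemma 3.** *Assume (A1). Let $\rho$ be a probability measure on $D_3$ whose $L^2$ norm is equivalent to the coefficient norm on polynomials of degree at most $L$. Suppose we are given $\int f(u)\,d\rho$ to a small accuracy $\tau$, for all monomials $f$ of degree at most $L$. Then, without knowing $\rho$, we can compute a polynomial map $\hat u$ whose coefficients are within $C\tau$ of those of $u$. The time is polynomial in $1/\tau$. Here $C$ also depends on the norm equivalence.*

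The procedure consists of linear regressions and one exhaustive search in twelve variables.

### 3.4 From Mean Ranges to a Map

Fix a bandwidth $w$ and a point $a\in D_2$. Let $S$ be the pseudoinverse of the Jacobian $D\hat u(a)$. Let $q:\mathbb R^2\to\mathbb R^{10}$ list the monomials of degree at most three, starting with $1$. Fix $\psi\ge0$ on $\mathbb R^K$, with $\psi\ge1$ on the unit ball, whose Fourier transform is smooth and supported in the unit ball.

Put $y_t=(u(x_t)-\hat u(a))/w$. We would like to regress $U(x_t)$ on $q(Sy_t)$ with weights $\psi(y_t)$. None of these quantities is observed, so we estimate the normal equations instead. For a real function $\Psi(y)=\int\hat\Psi(\omega)e^{i\omega\cdot y}d\omega$, define
$$Y_t[\Psi]=\operatorname{Re}\int\hat\Psi(\omega)\,e^{-i\omega\cdot\hat u(a)/w}\,G_t(0,\omega/w)\,d\omega.$$
Define $Y_t'[\Psi]$ in the same way with $-i\partial_{\xi_0}G_t$ in place of $G_t$. For a group of $n$ scans, write $q_S(y)=q(Sy)$ and set
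$$\hat\Gamma=\frac1{nw^2}\sum_tY_t[\psi q_Sq_S^{\top}],\qquad \hat b=\frac1{nw^2}\sum_tY_t'[\psi q_S],\qquad \hat U(a)=e_1^{\top}\hat\Gamma^{-1}\hat b.\tag{2}$$
We clip $\hat U(a)$ to $[0,3]$, and set it to zero if $\hat\Gamma$ is singular.

**Lemma 4.** *Assume (A1) and (A2). Let $N$ be large and $N^{-2/3}\le w\le N^{-1/4}$. Let $\hat u$ be fixed, with coefficient error at most $w^3$. Suppose the group has $n\ge Vw^{-6}/3$ positions, which satisfy the bounds of (A3), up to constants, for radii at least $w/\log N$. Then for all $a\in D_2$,*
$$\mathbb E|\hat U(a)-U(a)|\le C\mathcal E(a),\qquad \mathcal E(a):=w^3+w\int\Bigl\langle\frac{a-m}{w}\Bigr\rangle^{-3}d\mu(m).$$

The integral of $\mathcal E$ over $D_2$ is $O(w^3)$ for every map. The next lemma turns this into a map error of $O(w)$.

**Lemma 5.** *For probability measures $\mu,\nu$ on $D_1$,*
$$W_1(\mu,\nu)\le C\|U_\mu-U_\nu\|_{L^1(D_2)}^{1/3}.$$

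### 3.5 An Anonymous SLAM Algorithm

Let $\mathcal L=-(2\pi)^{-1}(-\Delta)^{3/2}$. Fix a smooth bump $0\le f_0\le1$ that equals $1$ on $D_{1/2}$ and is supported in $D_1$.

> **Algorithm 1: Anonymous SLAM**
>
> **In:** scans, bandwidth $w$, number of groups $k$, optional radius $r$.
> **Out:** map and robot positions.
>
> 1. Assign the scans independently and uniformly to groups $0,\dots,k$.
> 2. Compute $\hat u$ from group $0$ by Lemmas 2 and 3.
> 3. For each $t$, let $\tilde u_t$ be the unbiased estimate of $u(x_t)$ from Lemma 2. Let $\hat x_t$ minimize $|\hat u(x)-\tilde u_t|$ on a grid of mesh $N^{-1/2}$ in $D_3$.
> 4. On a grid $\mathcal G$ of mesh $w^3$ in $D_2$, let $\hat U$ be the median of (2) over groups $1,\dots,k$. Extend $\hat U$ to $D_2$ using the nearest grid point.
> 5. By linear programming, find the probability measure $\hat\mu$ on $\mathcal G\cap D_1$ that minimizes $\sum_{a\in\mathcal G}|U_{\hat\mu}(a)-\hat U(a)|$.
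> 6. If $r$ is given, mark each $a\in\mathcal G\cap D_1$ with $N\int_{D_2}\hat U\,\mathcal L[f_0((\cdot-a)/r)]\ge\frac12$. Return a maximal $3r$-separated set of marked points.

**Statistical consistency and sample complexity.** For a fixed map, the metric upgrade alone gives a consistent estimator. It needs neither (A2) nor (A3).

**Theorem 1.** *Fix $N\ge3$ distinct landmarks satisfying (A1). Suppose the positions lie in $D_3$, and their empirical distribution converges weakly to a law not carried by an algebraic curve. Then the landmarks can be estimated, up to order, with error $O_P(T^{-1/2})$.*

The constant in Theorem 1 depends on the map and may grow rapidly with $N$. Our main result controls the dependence on $N$.

**Theorem 2.** *Assume (A1)–(A3), and let $N$ be sufficiently large. With suitable inputs, Algorithm 1 uses polynomially many arithmetic operations in $T$, and each of the following holds with probability at least $0.9$.*

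*(a) If $(N\log N)^{-1/2}\le\varepsilon\le N^{-1/4}$ and*
$$T\ge N^{-1}\varepsilon^{-8}\,e^{C_0/(N\varepsilon^2)},$$
*then $W_1(\hat\mu,\mu)\le C\varepsilon$ and $T^{-1}\sum_t|\hat x_t-x_t|^2\le C/N$.*

*(b) Fix $\delta,\varepsilon_0>0$, and suppose the landmarks are at least $\delta N^{-1/2}$ apart. If $T\ge C(\delta,\varepsilon_0)N^3\log N$, then step 6 returns exactly $N$ points, each within $\varepsilon_0N^{-1/2}$ of a different landmark.*

Part (a) requires no separation. It gives error $O((NT)^{-1/8})$ for $N\log N\le T\le N^3$, and error $O((N\log N)^{-1/2})$ from polynomially many scans.

## 4 Lower Bounds

Say that an estimator *achieves* an error if it does so with probability at least $0.9$, after the best isometric alignment, for every map satisfying (A1) and (A2).

**Theorem 3.** *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $p$ and $\Lambda$ be arbitrary. Let $K\ge5$, let $\gamma,\delta$ be sufficiently small, and let $\kappa$ be sufficiently large. There are $c,r_0>0$ such that, for each $\beta>0$ and all sufficiently large $N$:*

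*(a) For any known path satisfying (A3) with $N\le T\le N^3$, no estimator achieves $W_1$ error $c(NT)^{-1/8}$.*

*(b) For any known path satisfying (A3) with $T\le cN^3\log N$, no estimator achieves maximum landmark error $cN^{-1/2}$, even on $\delta N^{-1/2}$-separated maps.*

*(c) For $N\le T\le N^{1/\beta}$, no estimator achieves $W_1$ error $N^{-1/2-\beta}$ on all unknown paths satisfying (A3).*

*(d) For any known path in $D_3\setminus D_{r_0}$ with $T\le N^{1/\beta}$, no estimator achieves $W_1$ error $N^{-\beta}$.*

Parts (a) and (b) match Theorem 2. Down to resolution $N^{-1/2}$, not knowing the path therefore costs only a constant factor in the worst case. Part (c) shows that this resolution is essentially the limit for polynomially many scans. Part (d) shows that some coverage assumption is needed for any polynomial rate.

## 5 Conclusion

For asymmetric planar maps, a calibrated sensor and a covering path, range-only SLAM can be solved in polynomial time without data association. Under Gaussian noise, resolving $N$ well-separated landmarks takes $\Theta(N^3\log N)$ scans.

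These results are theoretical. We report no experiments, and the constants and the degree of the running time are large. Theorem 2 also relies on the additive noise model at short range, where readings can be negative, and on a detection probability that does not depend on range. Symmetric maps, uncalibrated sensors and three dimensions are not treated.

## References

[1] B. Boots, G. Gordon. A spectral learning approach to range-only SLAM. arXiv:1207.2491, 2012.

[2] J. Neira, J. Tardós. Data association in stochastic mapping using the joint compatibility test. *IEEE Trans. Robot. Autom.*, 2001.

[3] J. Mullane, B.-N. Vo, M. Adams, B.-T. Vo. A random-finite-set approach to Bayesian SLAM. *IEEE Trans. Robot.*, 2011.

[4] R. Mahler. *Statistical Multisource-Multitarget Information Fusion.* Artech House, 2007.

[5] Y. Zhang, O. Severinsen, J. Leonard, L. Carlone, K. Khosoussi. Data-association-free landmark-based SLAM. arXiv:2302.13264.

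[6] A. Papalia et al. Certifiably correct range-aided SLAM. arXiv:2302.11614.

[7] M. Boutin, G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.*, 2004.

[8] S. Gortler, L. Theran, D. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma*, 2019.

[9] D. Edidin, A. Suresh. Euclidean distance geometry and the orthogonal beltway problem. arXiv:2604.26030.

[10] Y. Yao, L. Peng, M. Tsakiris. Unlabeled principal component analysis and matrix completion. arXiv:2101.09446.

[11] S. Basu, Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.*, 2000.

[12] S. Bhattacharjee, D. Campbell, R. Shome. Correspondence-free camera pose estimation by matching moments. arXiv:2611.20797.

[13] K. Usevich, I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra Appl.*, 2016.

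[14] A. Delaigle, J. Fan, R. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. *JASA*, 2009.

[15] G. Székely, M. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.

[16] D. Konen. PDE characterization of geometric distribution functions and quantiles. *Bernoulli*, 2025.

[17] F. Rouillier. Solving zero-dimensional systems through the rational univariate representation. *AAECC*, 1999.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## 6 Appendix

### 6.1 Metric Upgrade for Anonymous Ranges

**Proof of Lemma 3.** Write the position as $z$, and treat $z,\bar z$ as independent coordinates on $\mathbb C^2$. We have
$$u_k=\sum_{i,j\le k}(-1)^{i+j}\binom ki\binom kjM_{ij}\,z^{k-i}\bar z^{k-j}.\tag{3}$$
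Let $\theta$ collect the twelve free real parameters in $(M_{ij})_{i,j\le3}$. We let $\theta$ range over the open set $\{B>0,\ \operatorname{Im}A>0\}$, whether or not it comes from a positive measure. By (A1), the true value lies in the compact subset $\Theta=\{|M_{ij}|\le1,\ \chi\ge\gamma\}$.

Put $c_2=u_2-u_1^2$, $c_3=u_3-3u_1u_2+2u_1^3$, and $F_\theta=(u_1,c_2,c_3)$. By (3), $\theta\mapsto F_\theta$ is an injective immersion. With $v=M_{11}$, we have $c_j=\int(|m|^2-v-z\bar m-\bar zm)^jd\mu$. Hence
$$u_1=z\bar z+v,\qquad c_2=\bar Az^2+2vz\bar z+A\bar z^2-2B(z+\bar z)+\text{const},$$
and $c_3$ is a cubic in which $z^2\bar z$ and $z\bar z^2$ both have coefficient $-3B$.

The leading forms of $u_1,c_2$ have no common nonzero root, and the quotient by them has basis $1,z,\bar z,z^2$. So $\mathbb C[z,\bar z]$ is free over $\mathbb C[u_1,c_2]$ with this basis, compatibly with degrees.

Let $E_\theta$ be the characteristic polynomial of multiplication by $c_3$ on this module. It is a polynomial in three variables, monic of degree four in the third, and $E_\theta(F_\theta)=0$. Its weighted degree is $12$ for weights $(2,2,3)$. Its coefficients are real and smooth in $\theta$. Steps (i)–(iv) show that $E_\theta$ determines $\theta$ stably.

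*Step (i): $DF$ has rank two outside a finite set.* Let $\Omega=z\partial_z-\bar z\partial_{\bar z}$. The Jacobian determinant of $(u_1,f)$ is $-\Omega f$, so the rank can drop only where $\Omega c_2=\Omega c_3=0$. The conic
$$\tfrac12\Omega c_2=\bar Az^2-A\bar z^2-B(z-\bar z)$$
has determinant $(A-\bar A)B^2/4\ne0$, so it is irreducible. Infinitely many common zeros would therefore force
$$\Omega c_3=\tfrac12\Omega c_2\cdot(\alpha_1z+\alpha_2\bar z+\alpha_0).$$
The coefficients of $z^2\bar z$, $z\bar z^2$ and $z\bar z$ give $\bar A\alpha_2=-3B$, $A\alpha_1=-3B$ and $\alpha_1=\alpha_2$. This makes $A$ real, a contradiction.

*Step (ii): $F$ is birational onto its image.* On a curve $z\bar z=\ell\ne0$, the function $c_2$ becomes
$$f(z)=\bar Az^2-2Bz-2B\ell/z+A\ell^2/z^2+\text{const},$$
which has degree four. A field strictly between $\mathbb C(f)$ and $\mathbb C(z)$ would give a Möbius involution preserving $f$. Such an involution permutes the poles, so it is $z\mapsto-z$ or $z\mapsto\ell'/z$. The first requires $B=0$. The second requires $\ell'=\ell$ and $A=\bar A$. Thus no such field exists.

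On this curve, then, either $\mathbb C(f,c_3)=\mathbb C(z)$ or $c_3\in\mathbb C(f)$. In the latter case $c_3$ is a polynomial in $f$, since it has poles only at $0$ and $\infty$. Then $\Omega c_3$ vanishes at the zeros of $\Omega c_2=zf'(z)$ in $\mathbb C^*$, and such zeros exist. By step (i), this happens for only finitely many $\ell$.

So $c_3$ takes four distinct values on some fiber of $(u_1,c_2)$. Consequently $E_\theta$ is its minimal polynomial, and $F$ is finite and birational onto the irreducible surface $\{E_\theta=0\}$. That is, $F$ is the normalization of this surface.

*Step (iii): $\theta\mapsto E_\theta$ is injective.* If $E_\theta=E_{\theta'}$, uniqueness of normalization gives $F_\theta=F_{\theta'}\circ\phi$ for a polynomial automorphism $\phi$. The leading forms of $u_1',c_2'$ have no common nonzero root, so one of $u_1'\circ\phi$ and $c_2'\circ\phi$ has degree $2\deg\phi$. Hence $\phi$ is affine.

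Comparing $u_1$ gives $\phi=(tz,\bar z/t)$ or $(t\bar z,z/t)$. Comparing the linear terms of $c_2$, with $B,B'>0$, gives $t=1$. The second form would then give $A'=\bar A$, which is excluded. So $\phi$ is the identity and $\theta=\theta'$.

*Step (iv): $\theta\mapsto E_\theta$ is an immersion.* Suppose a tangent vector $\dot\theta$ has $\dot E=0$. Differentiating $E_\theta(F_\theta)=0$ gives $\nabla E(F)\cdot\dot F=0$. By step (ii), $\partial_3E(F)\not\equiv0$, so $\dot F=DF\cdot W$ for a rational vector field $W$. By step (i), $W$ is regular outside a finite set, and hence is polynomial.

If $\deg W\ge2$, its leading part is annihilated by the Jacobian matrix of the leading forms of $(u_1,c_2)$, because $\dot u_1,\dot c_2$ have degree at most two. That matrix has nonzero determinant, so $W$ is affine. The equation $\bar zW_1+zW_2=\dot v$ now gives $W=t(z,-\bar z)$. The linear terms of $\dot c_2$ give $\dot B(z+\bar z)=tB(z-\bar z)$, so $t=0$. Thus $\dot F=0$ and $\dot\theta=0$.

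An injective immersion is bi-Lipschitz on compact sets. Therefore
$$|\theta-\theta'|\le C\|E_\theta-E_{\theta'}\|\qquad(\theta,\theta'\in\Theta).\tag{4}$$

*Step (v): estimating $\theta$.* The monomials in $(u_1,c_2,c_3)$ of degree at most three in $c_3$ are linearly independent polynomials, by step (ii). For those of weighted degree at most $2K+9$, the Gram matrix under $\rho$ has a bounded inverse, uniformly on the compact set $\Theta$. Linear regressions on these monomials are therefore Lipschitz functions of the given moments.

Regressing $c_3^4$ on those of weighted degree at most $12$ gives $\hat E$ within $C\tau$ of $E_\theta$. Minimize $\|E_{\theta'}-\hat E\|$ over a $\tau$-net of $\Theta$. By (4), this recovers $\theta$, and so $u_1,u_2,u_3$, to within $C\tau$.

*Step (vi): estimating the remaining $u_k$.* We use the device behind the rational univariate representation [17]. Write the Cayley–Hamilton identity for multiplication by $c_3+tu_k$, and differentiate at $t=0$. This gives
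$$\partial_3E_\theta(F_\theta)\,u_k=P_k(F_\theta),\tag{5}$$
where $P_k$ has weighted degree at most $2k+9$, and degree at most three in its third variable. Regression, with $\hat E$ in place of $E_\theta$, recovers $P_k$ to within $C\tau$.

Now read (5) as a linear system for the coefficients of $u_k$. Multiplication by the nonzero polynomial $\partial_3E_\theta(F_\theta)$ is injective, uniformly on $\Theta$. Least squares therefore gives $u_k$ to within $C\tau$. All moments used have degree at most $L$ in $u$. ∎

**Proof of Theorem 1.** Take $K=N$. The norm equivalence in Lemma 3 holds uniformly for large $T$, and Lemma 2 supplies the moments with error $O_P(T^{-1/2})$. By (3), the coefficient of $\bar z^k$ in $u_k$ is $(-1)^kN^{-1}\sum_nm_n^k$. Newton's identities then give $\prod_n(z-m_n)$, whose simple roots are locally Lipschitz in its coefficients. ∎

**Proof of Proposition 1.** Convexity is clear. Small polynomial perturbations of the uniform density on $D_{1/2}$ produce an open set of moment vectors. The equation $\chi=0$ defines a null set.

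By compactness, (A2) holds for some $\gamma$ unless
$$\int_0^1Du(x+\lambda te)\,e\,d\lambda=0\tag{6}$$
for some unit vector $e$ and some $t\ge0$ with $x,x+te\in D_3$. The first coordinate of (6) reads $2x\cdot e+t=0$. This confines $(x,e,t)$ to a three-dimensional set.

Fix such a triple. By (3), coordinate $k$ of (6) is a nonconstant affine function of $M_{k,k-1}$, and that moment is absent from the earlier coordinates. Coordinates $2,\dots,5$ thus impose four independent conditions on the moments. So the bad moment vectors form a semialgebraic set of positive codimension. Persistence follows from the continuity of $\chi$ and of the left side of (6). ∎

### 6.2 Sample Complexity for the Map

**Proof of Lemma 2.** Put $r_n=|x_t-m_n|$ and $\zeta_n=i\xi\cdot h(r_n)/N$, so that $|\zeta_n|\le C/(Nw)\le CN^{-1/3}$. The variable $R_t$ is a product of $N+1$ independent factors.

If $I_n$ indicates detection, landmark $n$ contributes $e^{-\zeta_n}(1+I_ng_\xi(r_n+\eta_{t,n}))$. Its mean is
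$$e^{-\zeta_n}\sum_{j=0}^L\zeta_n^j/j!=1+O(N^{-4}).$$
The polynomial $g_\xi$ has bounded degree and coefficients $O(1/(Nw))$. So this factor has variance $O((Nw)^{-2})$.

For the clutter, use the Poisson identity $\mathbb E\prod(1+f(y))=\exp(N\int f\,d\Lambda)$. The clutter factor has mean $1$ and second absolute moment $\exp(N\int|g_\xi|^2d\Lambda)\le e^{C/(Nw^2)}$.

Multiplying gives $\mathbb ER_t=1+O(N^{-3})$ and $\operatorname{Var}R_t\le C(e^{C/(Nw^2)}-1)\le CV$. Finally, $\mathbb EG_t$ agrees with $e^{i\xi\cdot s(x_t)}$ to order $L$ at $0$, which proves unbiasedness. Cauchy's formula with $w=1$ gives the variance $C/N$. ∎

**Proof of Lemma 4.** By (A2), $\langle y_t\rangle\asymp\langle(x_t-a)/w\rangle$. Summing the upper coverage bound over dyadic annuli gives
$$\sum_t\langle y_t\rangle^{-3}\le Cnw^2.\tag{7}$$
Also by (A2), $\|S\|\le C$. The polynomial map $X(x)=S(u(x)-\hat u(a))$ has bounded coefficients, with $X(a)=O(w^3)$ and $DX(a)=I+O(w^3)$. So $X$ vanishes at a point $a'=a+O(w^3)$, and its local inverse there has bounded derivatives of each fixed order.

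Let $\Gamma$ and $b$ be the noiseless versions of (2), in which $Y_t[\Psi]$ is replaced by $\Psi(y_t)$ and $Y_t'[\Psi]$ by $U(x_t)\Psi(y_t)$.

*Conditioning.* For $|x_t-a|\le c_1w$ with $c_1$ small, we have $|y_t|\le1$ and $Sy_t=(x_t-a)/w+O(w)$. By compactness, every cubic with unit coefficient norm has absolute value at least $c$ on some disc of radius $c$ inside $D_{c_1}$. The lower coverage bound then gives $\Gamma\succeq cI$.

*Bias.* The noiseless estimate is $e_1^\top\Gamma^{-1}b=\sum_t\pi_tU(x_t)$, with weights
$$|\pi_t|\le C(nw^2)^{-1}\langle y_t\rangle^{-7}.$$
These weights satisfy $\sum_t\pi_tP(X(x_t))=P(0)$ for every cubic $P$.

Fix a landmark $m$ and put $\ell=|a-m|$. We claim that some cubic $P$ has $P(0)=\ell+O(w^3)$ and
$$\bigl|\,|x-m|-P(X(x))\bigr|\le Cw\langle\ell/w\rangle^{-3}\langle(x-a)/w\rangle^4\qquad(x\in D_3).\tag{8}$$
If $\ell\le w$, take the constant $\ell$. Otherwise take the cubic Taylor polynomial of $|X^{-1}(\cdot)-m|$ at $0$. Its coefficients of degree $j\ge1$ are $O(\ell^{1-j})$.

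On $|x-a'|\le\ell/3$, the difference in (8) has fourth derivatives $O(\ell^{-3})$, and its derivatives of order at most three vanish at $a'$. Outside this disc, the difference is at most $C\sum_{j=1}^3|x-a'|^j\ell^{1-j}$. In both cases it is at most $C|x-a'|^4\ell^{-3}$, which proves (8).

Sum (8) against $|\pi_t|$ using (7), and integrate over $m$. This gives
$$|e_1^\top\Gamma^{-1}b-U(a)|\le C\mathcal E(a).$$

*Noise.* Let $\tilde R_t(\omega_0,\omega)=R_t(\omega_0/w,\omega/w)$. For each $\Psi$ used in (2),
$$Y_t[\Psi]-\Psi(y_t)=\operatorname{Re}\int\hat\Psi(\omega)e^{i\omega\cdot y_t}\bigl(\tilde R_t(0,\omega)-1\bigr)d\omega,$$
$$\frac{Y_t'[\Psi]-U(x_t)Y_t[\Psi]}{w}=\operatorname{Re}\int\hat\Psi(\omega)e^{i\omega\cdot y_t}\bigl(-i\partial_{\omega_0}\tilde R_t(0,\omega)\bigr)d\omega.$$
Each $\Psi$ is $\psi$ times a polynomial with bounded coefficients, so $\hat\Psi$ is smooth and supported in the unit ball.

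By Lemma 2 and Cauchy's formula, each fixed derivative of $\tilde R_t-1$ on that ball has mean $O(N^{-3})$ and standard deviation $O(\sqrt V)$. Integrating by parts four times, both displayed quantities have mean $O(N^{-3}\langle y_t\rangle^{-4})$ and standard deviation $O(\sqrt V\langle y_t\rangle^{-4})$.

Put $b^\circ=b-U(a)\Gamma e_1$ and $\hat b^\circ=\hat b-U(a)\hat\Gamma e_1$. Since $|U(x_t)-U(a)|\le Cw\langle y_t\rangle$, we have $|b^\circ|\le Cw$. Independence of the scans and (7) give
$$\bigl(\mathbb E\|\hat\Gamma-\Gamma\|^2\bigr)^{1/2}+w^{-1}\bigl(\mathbb E|\hat b^\circ-b^\circ|^2\bigr)^{1/2}\le C\Bigl(N^{-3}+\sqrt{V/(nw^2)}\Bigr)\le Cw^2.$$
So $\|\hat\Gamma^{-1}\|\le C$ outside an event of probability $O(w^4)$. Off that event, before clipping,
$$|\hat U(a)-e_1^\top\Gamma^{-1}b|=|e_1^\top(\hat\Gamma^{-1}\hat b^\circ-\Gamma^{-1}b^\circ)|\le C|\hat b^\circ-b^\circ|+Cw\|\hat\Gamma-\Gamma\|.$$
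The right side has expectation $O(w^3)$. Clipping cannot increase the error, and it bounds the contribution of the exceptional event by $O(w^4)$. ∎

**Proof of Lemma 5.** In the plane $\Delta|x|=1/|x|$, and $1/|x|$ has Fourier transform $2\pi/|\xi|$. Hence $|\cdot|*\mathcal Lf=f$ for $f\in C_c^\infty$. Away from the support of $f$, the operator $\mathcal L$ has kernel $\text{const}\cdot|x|^{-5}$. Fubini's theorem gives
$$\int f\,d\mu=\int_{\mathbb R^2}U_\mu\,\mathcal Lf\,dx.\tag{9}$$

Put $\lambda=\mu-\nu$ and $H=U_\mu-U_\nu$. It suffices to prove $W_1\le Cr$ whenever $\|H\|_{L^1(D_2)}\le r^3$ and $0<r\le1/100$. Let $\phi_t$ be a smooth even probability kernel, rescaled to have support in $D_t$.

We first bound $H$ outside $D_2$. Take $t=\sqrt r$, $\lambda_t=\lambda*\phi_t$ and $H_t=H*\phi_t$. Since $\lambda_t$ has mass zero, the energy identity [15] reads
$$I^2:=\int|\hat\lambda_t(\xi)|^2|\xi|^{-3}d\xi=-2\pi\int H_t\lambda_t<\infty.$$
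By Cauchy–Schwarz, $|\int f\lambda_t|\le CI\|f\|_{W^{2,2}}$.

Let $\vartheta$ be a smooth cutoff equal to $1$ on $D_{5/4}$ and supported in $D_{3/2}$. Young's inequality gives $\|\vartheta H_t\|_{W^{2,2}}\le Ct^{-3}r^3$. Taking $f=\vartheta H_t$ yields $I\le Cr^{3/2}$.

For $|x|\ge2$, the function $f_x(m)=\vartheta(m)(|x-m|-|x|)$ has uniformly bounded $C^2$ norm. Therefore
$$|H(x)|=\Bigl|\int f_x\,d\lambda\Bigr|\le Ct^2+CI\le Cr.$$

Now let $f$ be 1-Lipschitz on $D_1$. Subtract a constant, and extend $f$ to a $C$-Lipschitz function supported in $D_{5/4}$. Put $g=\mathcal L(f*\phi_r)$. Then
$$\|g\|_\infty\le C\|\nabla f\|_\infty\|\nabla(-\Delta)^{1/2}\phi_r\|_1\le Cr^{-2},$$
and $|g(x)|\le C|x|^{-5}$ for $|x|\ge2$. By (9),
$$\Bigl|\int f\,d\lambda\Bigr|\le Cr+\int_{D_2}|gH|+\int_{|x|>2}|gH|\le Cr.$$
Kantorovich duality finishes the proof. ∎

**Proof of Theorem 2.** For (a), take $w=\varepsilon$ and $k=1$. For (b), we may decrease $\varepsilon_0$, so assume it is small and less than $\delta/5$. Take $r=\varepsilon_0N^{-1/2}$, $w=c_2r$ with $c_2$ small, and $k=\lceil C\log N\rceil$.

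In both cases, with probability $1-o(1)$, every group has $n\ge Vw^{-6}/3$ scans. We also have $T^{-1/3}\le w^{4/3}$ and $nw^2\ge c\sqrt N$. Apply (A3) and Chernoff's bound to a tiling by squares of side $w/(10\log N)$. With probability $1-o(1)$, every group then has the coverage required in Lemma 4. This coverage also gives the norm equivalence in Lemma 3.

By Lemmas 2 and 3, with probability $0.98$ the error of $\hat u$ is at most $C(Nn)^{-1/2}\le Cw^4$. On this event, (A2) gives
$$|\hat x_t-x_t|\le C\bigl(|\tilde u_t-u(x_t)|+N^{-1/2}\bigr).$$
Lemma 2 and Markov's inequality yield the localization bound, with further failure probability $0.02$. For the map, condition on the split and on group $0$, so that Lemma 4 applies to the other groups.

*(a)* The average of $\mathcal E$ over $\mathcal G$ is $O(w^3)$. So with probability $0.98$, the average of $|\hat U-U|$ over $\mathcal G$ is $O(w^3)$. Rounding $\mu$ to the grid changes $U$ by $O(w^3)$. By optimality in step 5, the average of $|U_{\hat\mu}-U|$ is then $O(w^3)$ too. Both functions are 1-Lipschitz, so $\|U_{\hat\mu}-U\|_{L^1(D_2)}\le Cw^3$. Apply Lemma 5.

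*(b)* The landmarks are $w$-separated and $w^2\le1/N$, so $\mathcal E\le Cw/N$, with $C$ independent of $c_2$ and $\varepsilon_0$. The median over $k$ groups and a union bound over $\mathcal G$ give $\sup_{D_2}|\hat U-U|\le Cw/N$ with probability $0.98$.

Let $f=f_0((\cdot-a)/r)$. Then $\|\mathcal Lf\|_1\le C/r$, and $|\mathcal Lf(x)|\le Cr^2|x|^{-5}$ for $|x|\ge2$. By (9), the statistic in step 6 differs from $\sum_nf(m_n)$ by at most
$$Cw/r+CNr^2=Cc_2+C\varepsilon_0^2\le\tfrac14.$$
So every marked point is within $r$ of a landmark, and every landmark has a marked point within $r/2$. The landmarks are more than $5r$ apart, so step 6 selects exactly one point for each.

All grids have polynomial size. The Fourier integrals have fixed dimension, and by Lemma 2 and Cauchy's formula the gradients of their integrands have polynomially bounded second moments. Riemann sums with polynomially many nodes therefore add negligible error. The same is true of the integral in step 6. ∎

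### 6.3 Indistinguishable Maps

Our hard maps differ by rotating small regular polygons. A *$J$-gon* with center $a\in D_1$, radius $\varrho$ and angle $\theta$ consists of the landmarks $a+\varrho e^{i(\theta+2\pi j/J)}$, for $j=1,\dots,J$.

**Lemma 6.** *Let $\Phi$ be a fixed smooth symmetric function from $\mathbb R^J$ to a Banach space. Evaluate it on the ranges from $x\in D_3$ to a $J$-gon with $\varrho\le1$. As $\theta$ varies, its value changes by at most $C_\Phi\,\varrho\langle(x-a)/\varrho\rangle^{1-J}$.*

*Proof.* Put $\ell=|x-a|$. For $\ell\le2\varrho$, use Lipschitz continuity. Otherwise regard the value as a function of $\zeta=\varrho e^{i\theta}$. It is smooth on $|\zeta|\le\ell/2$, with $J$th derivatives $O(\ell^{1-J})$. It is invariant under $\zeta\mapsto e^{2\pi i/J}\zeta$, so its Taylor polynomial of degree $J-1$ depends only on $|\zeta|$. The remainder is $O(\varrho^J\ell^{1-J})$. ∎

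The next lemma shows that erasing the labels reduces the information about a triangle by a further factor of $N$.

**Lemma 7.** *Under Gaussian noise, let $P,P'$ be the laws of a scan at $x\in D_3$ for two maps in $D_1$ that differ only in the angle of one 3-gon. There is a law $\tilde P$ with*
$$\mathrm{TV}(P,\tilde P)\le Ce^{-cN},\qquad \mathrm{KL}(P'\|\tilde P)\le\frac{C\varrho^2}{N}\Bigl\langle\frac{x-a}{\varrho}\Bigr\rangle^{-4}+Ce^{-cN}.$$
*The squared Hellinger distance between $P$ and $P'$ also obeys the second bound.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$, and $\varphi_0$ that of $\mathcal N(0,3\sigma^2/4)$. For $r\in[0,4]$ we have $\varphi(\cdot-r)\ge c\varphi_0$. Moreover, $r\mapsto\varphi(\cdot-r)/\varphi_0$ is smooth into $L^2(\varphi_0)$.

We may therefore generate the scan so that each landmark outside the triangle, with a fixed positive probability, emits a *blank* drawn from $\varphi_0$. Reveal the clutter, the nonblank readings of those landmarks, the number $n$ of blanks, and the number $j\le3$ of detected vertices. This information has the same law under both maps, and $n\ge cN$ except with probability $Ce^{-cN}$.

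Condition on it, with $n\ge cN$ and $j\ge1$. The remaining readings, in random order, have a density $Q$ or $Q'$ relative to $\varphi_0^{\otimes(n+j)}$. These densities are U-statistics of order $j$. Their kernels $f,f'$ are nonnegative, have mean one, and have bounded $L^2$ norm. The kernel is a smooth symmetric function of the three ranges, so Lemma 6 bounds $\|f-f'\|_2$.

A U-statistic of order $j$ in $n+j$ variables is an average of means of $\lfloor(n+j)/j\rfloor$ independent terms [18]. Jensen's inequality thus gives
$$\|Q-Q'\|_2^2\le\frac CN\|f-f'\|_2^2,\qquad \varphi_0^{\otimes(n+j)}\{Q<\tfrac12\}\le e^{-cN}.$$
For the second bound we used $\mathbb Ee^{-tf}\le\exp(-t+t^2\mathbb Ef^2/2)$ for $t\ge0$.

Let $\tilde Q$ be $\max(Q,\frac12)$, normalized to be a density. Then $\|\tilde Q-Q\|_2\le Ce^{-cN}$ and $\tilde Q\ge\frac13$. Hence
$$\mathrm{KL}(Q'\|\tilde Q)\le\int\frac{(Q'-\tilde Q)^2}{\tilde Q}\le C\|Q-Q'\|_2^2+Ce^{-cN}.$$
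When $n<cN$ or $j=0$, set $\tilde Q=Q'$. Average over the revealed information and then discard it, which can only decrease both divergences. The Hellinger bound follows from the triangle inequality, since squared Hellinger distance is at most KL and at most twice TV. ∎

**Proof of Theorem 3.** We first build families of admissible maps. Take a density satisfying Proposition 1, and remove its mass in $D_{3r_0}$ for a small $r_0$. Approximate it by $cN^{-1/2}$-separated *background* landmarks. Add at most $3\alpha N$ polygon landmarks near $0$, for a fixed $\alpha\ll r_0^2$, so that there are $N$ landmarks in total.

For large $N$, after recentering, the polygons lie in $D_{r_0/2}$ and the background lies outside $D_{2r_0}$. By Proposition 1, (A1) and (A2) hold with a fixed $\gamma$, whatever the polygon angles.

Rotating a $J$-gon with $J\ge3$ preserves the centroid, $A$ and $B$. So all maps in one family share a frame. Suppose an isometry brings one of them within a small $W_1$ distance $d$ of another. The centroids bound its translation by $d$, the sign of $\chi$ excludes a reflection, and $B$ bounds its rotation by $Cd$. Alignment therefore reduces distances within a family by at most a constant factor. This holds for both $W_1$ and the maximum landmark error.

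*(a)* Put $b=(NT)^{-1/8}\in[N^{-1/2},N^{-1/4}]$ and $\varrho=c_3b$. Take $M=\lfloor\alpha b^{-2}\rfloor$ centers on a grid of mesh $b$. At each center place $\lfloor Nb^2\rfloor$ coincident triangles, whose common angle is $0$ or $\pi/3$ according to one bit. Maps differing in $d$ bits have $W_1$ distance at least $\varrho b^2d$.

To flip the bit at $a$, rotate its triangles one at a time. By Lemma 7 and the triangle inequality, the squared Hellinger distance between the two laws of all the scans is at most
$$C(Nb^2)^2\,\frac{\varrho^2}{N}\sum_t\Bigl\langle\frac{x_t-a}{b}\Bigr\rangle^{-4}+o(1)\le Cc_3^2NTb^8+o(1)=Cc_3^2+o(1).$$
For small $c_3$, their TV distance is at most $0.1$. Under uniformly random bits, any decoder then errs on each bit with probability at least $0.45$, as in Assouad's lemma [19].

Suppose an estimator achieved error $cb$, with $c$ small. Decoding to the nearest family member would give at most $M/4$ wrong bits with probability $0.9$. The expected number of wrong bits would be at most $0.35M$, a contradiction.

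*(b)* Place $\lfloor\alpha N\rfloor$ triangles of radius $\varrho=N^{-1/2}/4$ on a grid of mesh $N^{-1/2}$. Map $0$ has all angles zero, and map $i$ has only triangle $i$ rotated by $\pi/3$. These maps are $\delta N^{-1/2}$-separated. Their pairwise maximum landmark distance, after alignment, is at least $c\varrho$.

Let $P_i$ be the law of all the scans under map $i$. Lemma 7 and (A3) give laws $\tilde P_i$ with $\mathrm{TV}(P_0,\tilde P_i)\le CTe^{-cN}$ and
$$\mathrm{KL}(P_i\|\tilde P_i)\le CT\varrho^2\max(\varrho,T^{-1/3})^2/N+o(1)\le CT/N^3+1.$$
A successful estimator would give disjoint events $\mathcal A_i$ with $P_i(\mathcal A_i)\ge0.9$. Data processing gives
$$\mathrm{KL}(P_i\|\tilde P_i)\ge0.9\log\bigl(1/\tilde P_i(\mathcal A_i)\bigr)-\log2.$$
If $T\le cN^3\log N$ with $c$ small, it follows that $P_0(\mathcal A_i)\ge N^{-1/2}$ for every $i$. This is impossible for $\lfloor\alpha N\rfloor$ disjoint events.

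*(c)* Fix $J\ge3$ with $\beta(J-1)/4>1+1/\beta$. Put
$$\varrho=N^{-1/2-\beta/2},\qquad r=N^{-1/2-\beta/4}.$$
Place $\lfloor\alpha N/J\rfloor$ $J$-gons of radius $\varrho$ on a grid of mesh $N^{-1/2}$. The maps with all angles $0$ and with all angles $\pi/J$ have aligned $W_1$ distance at least $c_J\varrho\gg N^{-1/2-\beta}$.

Draw the positions independently and uniformly from $D_3$. Then (A3) holds with probability $1-o(1)$. It suffices to show that the two maps give data laws at TV distance $o(1)$.

Rotate a single polygon, with center $a$. Before missed detections and clutter are applied, let $Q_{\theta,x}$ be the law of its readings in random order. Let $\Pi_x$ be the law of the labeled readings of all the other landmarks. A scan is a fixed randomized function of a sample from the average over $x$ of $\Pi_x\otimes Q_{\theta,x}$.

By Lemma 6 in $L^1$, the region $|x-a|\ge r$ contributes at most $C_J(\varrho/r)^{J-1}$ to the change in this average.

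On the region $|x-a|<r$, all other landmarks are at distance at least $cN^{-1/2}$. So the $j$th derivatives of their vector of ranges have Euclidean norm at most $C_jN^{j/2}$. Derivatives of a Gaussian density with respect to its mean have $L^1$ operator norms bounded independently of the dimension. By the chain rule, $\Pi_x$ is within $C_J(r\sqrt N)^J$ in $L^1$ of its Taylor polynomial of degree $J-1$ at $a$.

Write $x=a+te^{i\phi}$. The Taylor polynomial contains only frequencies $e^{ik\phi}$ with $|k|<J$. The law $Q_{\theta,x}$ depends only on $t$ and $\phi-\theta$, and has period $2\pi/J$ in the latter. So only the frequency $k=0$ survives integration over $\phi$, and its contribution does not depend on $\theta$.

One rotation therefore changes the law of one scan by at most $C_JN^{-\beta(J-1)/4}$ in TV. Summing over at most $N$ polygons and $N^{1/\beta}$ scans gives $o(1)$.

*(d)* Place $\lfloor\alpha N/J\rfloor$ coincident $J$-gons of radius $\varrho=N^{-\beta/2}$, with common angle $0$ or $\pi/J$. The two maps have aligned $W_1$ distance at least $c_J\varrho\gg N^{-\beta}$. The path stays at distance at least $r_0/2$ from the polygons. By Lemma 6, the data laws differ in TV by at most $C_JNT\varrho^J$, which is $o(1)$ for large $J$. ∎
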